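# The price of joint convexity for alternating Bregman proximity operators

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of Bauschke, Combettes, and Noll for alternating left and right Bregman proximity operators requires a jointly convex Bregman distance. We determine how much this requirement can cost when the problem may first be rewritten in any number of auxiliary variables. Given a norm on $\mathbb R^J$, consider the Bregman distances that dominate half its square, and let $R$ be the least radius they give to its unit ball. A jointly convex one with radius $O(\sqrt{JR})$ always exists. Conversely, for all large $J$ we construct a norm with $R\le\ln^4J$ for which every jointly convex one has radius at least $J^{1/2-o(1)}$.

For this norm, whatever kernel, auxiliary variables, and starting point are fixed in advance, the alternating algorithm needs $J^{1/2-o(1)}$ iterations in the worst case to minimize a sum of two Lipschitz convex functions to a fixed accuracy. Mirror descent needs $O(\ln^4J)$. Among norms with polylogarithmic $R$, the exponent $1/2$ is optimal in both lower bounds.

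**2020 Mathematics Subject Classification:** Primary 90C25; Secondary 46B07, 65K05, 90C60.

**Keywords:** Alternating minimization, Bregman distance, extended formulation, joint convexity, lower bound, martingale type, mirror descent.

## 1 Introduction

### 1.1 Standing assumptions

The space $Z=\mathbb R^J$ carries its Euclidean norm $|\cdot|$, with unit ball $B_2$, and a second norm $\|\cdot\|$, with unit ball $B$ and dual norm $\|\cdot\|_*$. A *kernel* is a function $f$ on a Euclidean space $X$, of any finite dimension, such that

**A1** $f$ is a lower semicontinuous convex function of Legendre type.

With $U=\operatorname{int}\operatorname{dom}f$, its Bregman distance is

$$D(x,y)=f(x)-f(y)-\langle f'(y),x-y\rangle\quad\text{if }y\in U,\tag{1}$$

and $D(x,y)=+\infty$ otherwise. We call $f$ *admissible* if it also has the remaining properties assumed in [2]:

**A2** $f$ is twice continuously differentiable on $U$;

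**A3** $D$ is convex on $X\times X$;

**A4** for each $x\in U$, the function $D(x,\cdot)$ is strictly convex on $U$;

**A5** for each $x\in U$, the function $D(x,\cdot)$ has bounded lower level sets.

### 1.2 Problem statement

Let $\mathcal P(B)$ be the class of pairs $(\varphi,\psi)$ of convex functions from $Z$ to $[0,+\infty[$ that are $1$-Lipschitz for $\|\cdot\|$ and whose sum has a global minimizer in $B$. To minimize $\varphi+\psi$ by the method of Bauschke, Combettes, and Noll [2], one selects an admissible kernel $f$, an affine map $L\colon X\to Z$, and a point $x_0\in U$. One then forms

$$\Lambda\colon(x,y)\mapsto\varphi(Lx)+\psi(Ly)+D(x,y)\tag{2}$$

and alternates the right and left proximity operators:

$$(\forall n\in\mathbb N)\quad y_n=\operatorname*{argmin}_{y\in U}\Lambda(x_n,y),\qquad x_{n+1}=\operatorname*{argmin}_{x\in U}\Lambda(x,y_n).\tag{3}$$

A step size can be absorbed into $f$. The map $L$ accounts for reformulations, such as writing a vector as a difference of two positive vectors in order to use the entropy.

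We measure the best performance of (3) over all these choices. Let $N(B,\varepsilon)$ be the least integer $n_0$ for which there are an admissible $f$, an affine $L$, and $x_0\in U$ such that

$$(\forall(\varphi,\psi)\in\mathcal P(B))(\forall n\ge n_0)\quad(\varphi+\psi)(Lx_n)\le\min(\varphi+\psi)+\varepsilon.\tag{4}$$

The geometric counterpart of this number is defined as follows.

**Definition 1.1** A *lift* of $B$ consists of a kernel $f$, a convex set $K\subset U$, a point $x_0\in K$, and an affine map $L\colon X\to Z$ such that $B\subset L(K)$ and

$$(\forall(x,y)\in K\times K)\quad D(x,y)\ge\tfrac12\|Lx-Ly\|^2.\tag{5}$$

Its *radius* is

$$\rho=\sup_{z\in B}\ \inf\{D(x,x_0):x\in K,\ Lx=z\}.\tag{6}$$

We denote by $R(B)$ the infimum of the radii of all lifts, and by $R_{\rm jc}(B)$ the infimum over the lifts for which $D$ is convex on $K\times K$.

The radius is the constant in the standard bound for mirror descent [3]. Without a joint convexity requirement, Bregman distances adapt to every norm: a suitable kernel attains the optimal regret rate of online linear optimization up to a universal factor [7, 13]. Our question is whether **A3** can be imposed at little cost.

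Without auxiliary variables it cannot, for an elementary reason (Proposition 2.6). That obstruction is weak, since on the $\ell_1$ ball a lift lowers the radius from order $J$ to $O(\ln J)$. We know of no earlier separation that survives arbitrary lifts. We shall prove that every norm satisfies

$$R_{\rm jc}(B)\le C\sqrt{JR(B)}\quad\text{and}\quad N(B,\varepsilon)\le C\varepsilon^{-2}\sqrt{JR(B)}\qquad(0<\varepsilon\le1),\tag{7}$$

where $C$ is a universal constant. On the other hand, for every sufficiently large $J$, some norm satisfies

$$R(B)\le\ln^4J\quad\text{and}\quad\min\big\{R_{\rm jc}(B),\,N(B,1/40)\big\}\ge J^{\frac12-\frac1{\ln\ln J}}.\tag{8}$$

The separation comes from the following difference. The quantity $R(B)$ is governed by the increments along a single martingale. Joint convexity also relates increments that belong to different martingales. We construct a family of partitions in which every chain of successive refinements is short, but in which these additional relations force a large radius.

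Section 2 contains the general tools, and Section 3 the construction of the norm. The bounds (7) and (8) are proved in Section 4. Section 5 gives consequences and discusses related work.

## 2 Auxiliary results

**Fact 2.1** [2, Lemma 2.13 and Propositions 3.5, 3.10, 4.1, and 4.2] *Let $f$ be admissible and let $(\varphi,\psi)\in\mathcal P(B)$. Then (3) is well defined, and for every $n$ we have*

$$f'(y_n)-f'(x_{n+1})\in\partial(\varphi\circ L)(x_{n+1}).\tag{9}$$

*The sequence $(\Lambda(x_{n+1},y_n))_{n\in\mathbb N}$ is nonincreasing and, for all $x,y\in U$,*

$$\Lambda(x_{n+1},y_n)-\Lambda(x,y)\le D(x,x_n)-D(x,x_{n+1}).$$

Summing the last inequality gives

$$(\forall n\ge1)\quad\Lambda(x_n,y_{n-1})\le\Lambda(x,y)+D(x,x_0)/n.\tag{10}$$

Finite sets will always carry the uniform probability. Let $f$ be a kernel, let $K\subset U$ be convex, let $V$ be finite, and let $F\colon V\to K$. For a map $\pi$ defined on $V$, put

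$$F_\pi=\mathbb E[F\mid\pi],\qquad I(\pi)=\mathbb Ef(F_\pi),\qquad\Delta(F)=\mathbb Ef(F)-f(\mathbb EF).\tag{11}$$

If $V$ is a Cartesian product, we identify a set $S$ of indices with the projection onto the corresponding coordinates.

**Lemma 2.2**

(i) *For every $y\in U$, $\Delta(F)\le\mathbb ED(F,y)$.*

(ii) *If $\pi'$ is a function of $\pi$, then $I(\pi)-I(\pi')=\mathbb ED(F_\pi,F_{\pi'})\in[0,\Delta(F)]$.*

(iii) *Suppose that $V$ is a product and that $D$ is convex on $K\times K$. If $S\subset T$ and $i\notin T$, then*

$$I(S\cup\{i\})-I(S)\le I(T\cup\{i\})-I(T).\tag{12}$$

*Proof.* (i): We have $\mathbb ED(F,y)=\Delta(F)+D(\mathbb EF,y)$.

(ii): The linear term in $D(F_\pi,F_{\pi'})$ has zero conditional expectation given $\pi'$. This proves the identity. Hence $I$ increases under refinement, and its values lie between $f(\mathbb EF)$ and $\mathbb Ef(F)$.

(iii): By independence of the coordinates, the conditional expectation of $(F_{T\cup\{i\}},F_T)$ given the coordinates in $S\cup\{i\}$ is $(F_{S\cup\{i\}},F_S)$. Apply (ii) and Jensen's inequality for $D$. ■

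Below, $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

**Lemma 2.3** *For all $\xi_1,\dots,\xi_l\in Z$,*

$$\mathbb E\Big\|\sum_i\sigma_i\xi_i\Big\|_*\le\Big(2R(B)\sum_i\|\xi_i\|_*^2\Big)^{1/2}.\tag{13}$$

*In particular, $R(B)\ge1/2$.*

*Proof.* Take a lift of finite radius $\rho$ and set $\Psi(\xi)=\sup_{x\in K}(\langle\xi,Lx\rangle-D(x,x_0))$. Then $\Psi$ is finite by (5), $\Psi(0)=0$, and $\Psi\ge\|\cdot\|_*-\rho$. If $u$ is the midpoint of $x,x'\in K$, then

$$D(x,x_0)+D(x',x_0)-2D(u,x_0)=D(x,u)+D(x',u)\ge\tfrac14\|Lx-Lx'\|^2.$$

Consequently,

$$\Psi(\xi+\eta)+\Psi(\xi-\eta)\le2\Psi(\xi)+\sup_{s\ge0}\big(s\|\eta\|_*-s^2/4\big)=2\Psi(\xi)+\|\eta\|_*^2.$$

Averaging over one sign at a time, we obtain, for every $\lambda>0$,

$$\lambda\,\mathbb E\Big\|\sum_i\sigma_i\xi_i\Big\|_*\le\rho+\frac{\lambda^2}2\sum_i\|\xi_i\|_*^2.$$

Optimize over $\lambda$ and over the lift. ■

A *dyadic martingale* is a finite sequence $\theta_t=\sum_{s=1}^t\sigma_s\eta_s$, $0\le t\le T$, in which $\eta_s\in Z$ is a function of $\sigma_1,\dots,\sigma_{s-1}$. We write $Q=\sum_{t=1}^T\|\eta_t\|_*^2$. The next lemma is a version of Pisier's renorming argument [11]; see also [7, 13].

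**Lemma 2.4** *Suppose that $|\cdot|\le\|\cdot\|_*$ and that every dyadic martingale satisfies $\mathbb E\|\theta_T\|_*\le\beta\sqrt{\mathbb EQ}$. Then $B$ has a lift with $X=K=Z$, $L=\operatorname{Id}$, $x_0=0$, and radius at most $2\beta^2$.*

*Proof.* Let $\Psi(\xi)$ be the supremum of $\mathbb E(\|\xi+\theta_T\|_*-Q/2)$ over all dyadic martingales. This function is convex and even, and

$$\|\cdot\|_*\le\Psi\le\|\cdot\|_*+\beta^2/2.$$

Considering martingales whose first step is $\sigma_1\eta$ shows that $\Psi(\xi+\eta)+\Psi(\xi-\eta)\le2\Psi(\xi)+\|\eta\|_*^2$. Thus $\Psi_1=\Psi+\frac12|\cdot|^2$ satisfies, whenever $y\in\partial\Psi_1(\xi)$,

$$\Psi_1(\xi+\eta)\le2\Psi_1(\xi)-\Psi_1(\xi-\eta)+2\|\eta\|_*^2\le\Psi_1(\xi)+\langle y,\eta\rangle+2\|\eta\|_*^2.$$

Since $\Psi_1$ is strongly convex, its conjugate is finite and differentiable on $Z$. Taking $\xi=(\Psi_1^*)'(y)$ and conjugating the last inequality, we get

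$$\Psi_1^*(x)\ge\Psi_1^*(y)+\langle\xi,x-y\rangle+\|x-y\|^2/8.$$

Hence $f=4\Psi_1^*$ is a kernel satisfying (5). It is even, so $f'(0)=0$. Finally, $f\le0$ on $B$ and $f(0)=-4\Psi(0)\ge-2\beta^2$. ■

**Fact 2.5** *Let $G$ be a standard Gaussian vector in $\mathbb R^l$.*

(i) [9, Lemma 1] *For $s>0$, $\mathbb P(|G|>\sqrt l+s)\le e^{-s^2/2}$. Moreover, $\mathbb P(|G|^2<l/2)\le e^{-l/16}$.*

(ii) (Sudakov; see [10, Theorem 3.18]) *For $l=J$ and $t>0$, the set $B$ can be covered by $s$ Euclidean balls of radius $t$ with centers in $B$, where $t^2\ln s\le C_0(\mathbb E\|G\|_*)^2$ and $C_0$ is universal.*

(iii) (John; see [14]) *If $B_2$ is the ellipsoid of largest volume in $B$, there are vectors $u_i$ with $|u_i|=\|u_i\|_*=1$ and numbers $c_i>0$ such that $\sum_ic_i\,u_i\otimes u_i=\operatorname{Id}$. In particular, $\sum_ic_i=J$.*

The following observation explains why auxiliary variables should be allowed.

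**Proposition 2.6** *Suppose that a lift of finite radius $\rho$ has an admissible kernel, $X=Z$, and $L=\operatorname{Id}$. Then some Euclidean norm lies between $\|\cdot\|$ and $\sqrt{2\rho}\,\|\cdot\|$.*

*Proof.* By **A3**, $H(x,z)=\langle f''(x)z,z\rangle=\lim_{s\to0}2D(x+sz,x)/s^2$ is convex in $x\in U$. By (5), $H(0,z)\ge\|z\|^2$. For $z\in B$,

$$2\rho\ge f(z)+f(-z)-2f(0)=\int_0^1(1-s)\big(H(sz,z)+H(-sz,z)\big)\,ds\ge H(0,z).$$

The required norm is $\sqrt{H(0,\cdot)}$. ■

For the $\ell_1$ norm this gives $\rho\ge J/2$. In contrast, map the vertices of a simplex to the $2J$ points $\pm2e_i$ and use four times the Boltzmann–Shannon entropy. By Pinsker's inequality, this is a lift of radius at most $4\ln(2J)$.

## 3 Construction of the norm

Fix integers $m\ge2$ and $d\ge1$, and set

$$M=m^d,\qquad h=1+d(m-1).\tag{14}$$

Then $1+\ln M\le h\le md$. Let $q$ be the power of $2$ with $M^2\le q<2M^2$.

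### 3.1 A family of linear maps

Define vector spaces over $\mathbb F_q$ by $V_0=\mathbb F_q$ and $V_j=(V_{j-1})^{2m}$. For $v=(v_1,\dots,v_{2m})\in V_j$ and $\alpha\in\{1,\dots,m\}$, let

$$\kappa_\alpha(v)=(v_{\alpha+1},\dots,v_{\alpha+m-1},\ v_\alpha+v_{\alpha+m}).\tag{15}$$

The map $v\mapsto(\kappa_\alpha(v),v_\alpha)$ is onto $(V_{j-1})^{m+1}$, so $v_\alpha$ is independent of $\kappa_\alpha(v)$. On the other hand,

$$\alpha\ne\beta\ \text{ and }\ \kappa_\alpha(v)=\kappa_\beta(v)=0\quad\Rightarrow\quad v_\alpha=v_\beta=0.\tag{16}$$

Indeed, if $\alpha<\beta$, then $\alpha<\beta<\alpha+m<\beta+m$. Hence $v_\beta$ is a component of $\kappa_\alpha(v)$ and $v_{\alpha+m}$ is a component of $\kappa_\beta(v)$. Both vanish, and $v_\alpha+v_{\alpha+m}=0$ gives $v_\alpha=0$.

To each word $\omega\in\Omega_j=\{1,\dots,m\}^j$ we attach two linear maps on $V_j$. For the empty word they are $\pi=\operatorname{Id}$ and $\hat\pi=0$. Recursively,

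$$\pi_{\alpha\omega}(v)=\big(\kappa_\alpha(v),\pi_\omega(v_\alpha)\big),\qquad\hat\pi_{\alpha\omega}(v)=\big(\kappa_\alpha(v),\hat\pi_\omega(v_\alpha)\big).\tag{17}$$

By induction, $\ker\pi_\omega$ has codimension one in $\ker\hat\pi_\omega$. In particular, $\pi_\omega\ne0$, and each fiber of $\hat\pi_\omega$ consists of $q$ fibers of $\pi_\omega$.

The next two results describe the two opposing features of this family.

**Proposition 3.1** *Let $V_j=A_0\supsetneq A_1\supsetneq\dots\supsetneq A_t\ne\varnothing$, where each $A_i$ is the intersection of $A_{i-1}$ with a fiber of some $\pi_{\omega_i}$, $\omega_i\in\Omega_j$. Then $t\le1+j(m-1)$.*

*Proof.* After a translation, all these fibers are kernels. The case $j=0$ is clear. For $j\ge1$ and $t\ge1$, write $\omega_i=\alpha_i\omega_i'$ and let $s$ be the largest index with $\alpha_1=\dots=\alpha_s$. For $1\le i\le s$,

$$A_i=\{v\in\ker\kappa_{\alpha_1}:v_{\alpha_1}\in A_i'\},\quad\text{where}\quad A_i'=\bigcap_{l\le i}\ker\pi_{\omega_l'}.$$

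Thus $V_{j-1}\supsetneq A_1'\supsetneq\dots\supsetneq A_s'$, and induction gives $s\le1+(j-1)(m-1)$.

Suppose that $i>s$ and $\alpha_i\in\{\alpha_1,\dots,\alpha_{i-1}\}$. Then $i>s+1$, so this set also contains a letter $\beta\ne\alpha_i$. By (16),

$$A_{i-1}\subset\ker\kappa_{\alpha_i}\cap\ker\kappa_\beta\subset\ker\pi_{\omega_i},$$

which contradicts $A_i\ne A_{i-1}$. Every letter after the first $s$ is therefore new, and $t-s\le m-1$. ■

**Proposition 3.2** *Let $f$ be a kernel, let $K\subset U$ be convex, and suppose that $D$ is convex on $K\times K$. Then every $F\colon V_j\to K$ satisfies*

$$\sum_{\omega\in\Omega_j}\mathbb ED\big(F_{\pi_\omega},F_{\hat\pi_\omega}\big)\le2^j\Delta(F).\tag{18}$$

*Proof.* For $j=0$ there is equality. Let $j\ge1$ and fix $\alpha$. For each value $b$ of $\kappa_\alpha$, apply the induction hypothesis to

$$V_{j-1}\to K\colon w\mapsto\mathbb E[F\mid\kappa_\alpha(v)=b,\ v_\alpha=w].$$

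Since $v_\alpha$ is uniform and independent of $\kappa_\alpha(v)$, averaging over $b$ gives

$$\sum_{\omega\in\Omega_{j-1}}\mathbb ED\big(F_{\pi_{\alpha\omega}},F_{\hat\pi_{\alpha\omega}}\big)\le2^{j-1}\delta_\alpha,\quad\text{where}\quad\delta_\alpha=I(\kappa_\alpha,v_\alpha)-I(\kappa_\alpha).$$

Write $I[a,b]$ for $I(\{a,\dots,b\})$. The pair $(\kappa_\alpha,v_\alpha)$ has the same fibers as $(v_\alpha,\dots,v_{\alpha+m})$, and $\kappa_\alpha$ determines $(v_{\alpha+1},\dots,v_{\alpha+m-1})$. Lemma 2.2(ii)&(iii) yields

$$\begin{aligned}\delta_\alpha&\le\big(I[\alpha,\alpha+m]-I[\alpha,\alpha+m-1]\big)+\big(I[\alpha,\alpha+m-1]-I[\alpha+1,\alpha+m-1]\big)\\&\le\big(I[1,\alpha+m]-I[1,\alpha+m-1]\big)+\big(I[\alpha,2m]-I[\alpha+1,2m]\big).\end{aligned}$$

Both terms telescope in $\alpha$, so

$$\sum_{\alpha=1}^m\delta_\alpha\le\big(I[1,2m]-I[1,m]\big)+\big(I[1,2m]-I[m+1,2m]\big)\le2\Delta(F).\qquad■$$

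### 3.2 The unit ball

From now on, $V=V_d$, $\Omega=\Omega_d$, and

$$J\ge140\,md\,(2m^2)^d.\tag{19}$$

Set $k=\lceil64\ln(4|V|)\rceil$. Since $\ln|V|=(2m)^d\ln q\le2h(2m)^d$, we have $k\le140h(2m)^d$, and hence $Mk\le J$. We can therefore select in $Z$ disjoint blocks of $k$ coordinates, indexed by $\Omega$. Let $z_\omega\in\mathbb R^k$ be the block of $z$ with index $\omega$, and let $P_S$ be the orthogonal projector onto the blocks in $S\subset\Omega$. Points of $V$ are called *$S$-separated* if, for every $\omega\in S$, their images under $\pi_\omega$ are pairwise distinct.

**Lemma 3.3** *There is a map $\Phi\colon V\to P_\Omega(Z)$ such that $\Phi(v)_\omega$ depends only on $\pi_\omega(v)$ and the following hold.*

(i) *$|\Phi(v)_\omega|\le2$ for all $v$ and $\omega$.*

(ii) *$\big|\big(\Phi_{\pi_\omega}(v)-\Phi_{\hat\pi_\omega}(v)\big)_\omega\big|\ge1/2$ for all $v$ and $\omega$.*

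(iii) *If $v^1,\dots,v^M$ are $S$-separated, then $\big|\sum_{i=1}^M\pm P_S\Phi(v^i)\big|\le2M$ for every choice of signs.*

*Proof.* For $\omega\in\Omega$ and $c\in\pi_\omega(V)$, draw independent centered Gaussian vectors $g_{\omega,c}\in\mathbb R^k$ with covariance $\operatorname{Id}/k$. Put $\Phi(v)_\omega=g_{\omega,\pi_\omega(v)}$.

The vector in (ii) is the difference between one of $q$ such vectors and their average. Its covariance is $(1-1/q)\operatorname{Id}/k$. By Fact 2.5(i), each instance of (i) or (ii) fails with probability at most $e^{-k/16}$. There are at most $2M|V|\le2|V|^2$ instances.

For $S\ne\varnothing$, the vector in (iii) is $\sqrt{M/k}$ times a standard Gaussian vector of dimension $|S|k\le Mk$. It exceeds $2M$ in norm with probability at most $e^{-Mk/2}$. There are at most $(4|V|)^M$ choices of the set, the points, and the signs.

The total probability of failure is at most $2|V|^2(4|V|)^{-4}+(4|V|)^{-31M}<1$. ■

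Fix such a map and define

$$B=\operatorname{conv}\big(B_2\cup\Phi(V)\cup(-\Phi(V))\big).\tag{20}$$

Then

$$\|\xi\|_*=\max\Big\{|\xi|,\ \max_{v\in V}|\langle\xi,\Phi(v)\rangle|\Big\}.\tag{21}$$

Lemma 3.3(i) shows that $\|z\|\ge|z_\omega|/2$. Hence Lemma 3.3(ii) gives

$$(\forall v\in V)(\forall\omega\in\Omega)\quad\|\Phi_{\pi_\omega}(v)-\Phi_{\hat\pi_\omega}(v)\|\ge\tfrac14.\tag{22}$$

### 3.3 A kernel of small radius

A *flat* is a nonempty intersection of fibers of the maps $(\pi_\omega)_{\omega\in\Omega}$; the space $V$ itself counts as a flat. For a flat $A$, let $S(A)$ be the set of $\omega$ for which $\pi_\omega$ is not constant on $A$. The vector

$$c_A=\Phi(v)-P_{S(A)}\Phi(v)$$

does not depend on $v\in A$, and $c_V=0$.

**Lemma 3.4** *For every flat $A$ and every $\xi\in Z$, there is a list $\mathcal C(A,\xi)$ of fewer than $M^2$ flats, empty when $\xi=0$, with the following properties.*

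(i) *Each member is a proper subset of $A$, obtained by intersecting $A$ with one fiber.*

(ii) *If $v\in A$ belongs to no member, then $|\langle\xi,\Phi(v)-c_A\rangle|\le2|\xi|$.*

*Moreover, $\|c_A\|\le3$.*

*Proof.* Call $v\in A$ *exceptional* if $|\langle\xi,P_{S(A)}\Phi(v)\rangle|>2|\xi|$. If there is no such point, take the empty list. Otherwise $S(A)\ne\varnothing$, and we choose a maximal $S(A)$-separated set of exceptional points. It has fewer than $M$ elements, because $M$ of them, added with suitable signs, would violate Lemma 3.3(iii).

List the intersections with $A$ of the fibers of $\pi_\omega$ through the chosen points, for all $\omega\in S(A)$. Property (i) is clear. By maximality the list covers every exceptional point, which proves (ii).

Each member is a proper affine subspace of $A$, so it has at most $|A|/q\le|A|/M^2$ elements. Some $v\in A$ is therefore not covered. For this point,

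$$|\langle\xi,c_A\rangle|\le|\langle\xi,\Phi(v)\rangle|+2|\xi|\le3\|\xi\|_*.$$

As $\xi$ is arbitrary, $\|c_A\|\le3$. ■

**Proposition 3.5** *For the ball (20), every dyadic martingale satisfies*

$$\mathbb E\|\theta_T\|_*\le80h\sqrt{\mathbb EQ}.$$

*Consequently, $R(B)\le12800h^2$, and this bound is achieved by a lift with $X=K=Z$ and $L=\operatorname{Id}$.*

*Proof.* The second assertion follows from the first and Lemma 2.4. For the first, normalize so that $\mathbb EQ=1$. Put $\theta^*=\max_t|\theta_t|$ and $\eta^*=\max_t\|\eta_t\|_*$. By (21) and Doob's inequality,

$$\mathbb E|\theta_T|^2\le1,\qquad\mathbb E\theta^*\le2,\qquad\mathbb E\eta^*\le1.\tag{23}$$

*Step 1: Stopping times.* Let $\tau_0=0$. Let $\tau_{j+1}$ be the first $t>\tau_j$ with $|\theta_t-\theta_{\tau_j}|>M^{-1/2}$, or $T$ if there is none. Let $\nu$ be the first $j$ with $\tau_j=T$. Then

$$(\nu-1)/M\le\sum_j|\theta_{\tau_{j+1}}-\theta_{\tau_j}|^2.$$

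By orthogonality of martingale increments, the right side has expectation $\mathbb E|\theta_T|^2$. Thus $\mathbb E\nu\le M+1$.

*Step 2: A family of scalar martingales.* A *script* is a deterministic, possibly empty, sequence

$$e=((j_1,i_1),\dots,(j_r,i_r))$$

of pairs of integers with $1\le j_1\le\dots\le j_r$ and $1\le i_l\le M^2$. A script moves a flat, initially $V$, as follows. At each time $\tau_j<T$, the instructions with $j_l=j$ are executed in order. Instruction $(j,i)$ replaces the current flat $A$ by the $i$th member of $\mathcal C(A,\theta_{\tau_j})$, if that member exists.

Let $A_j^e$ be the flat after the instructions at time $\tau_j$, and set

$$G_e=\sum_{j=0}^{\nu-1}\langle\theta_{\tau_{j+1}}-\theta_{\tau_j},c_{A_j^e}\rangle.$$

Then $G_e=\sum_t\sigma_ta_t$, where $a_t$ depends only on $\sigma_1,\dots,\sigma_{t-1}$ and $|a_t|\le3\|\eta_t\|_*$. The inequality $\cosh s\le\exp(s^2/2)$ gives

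$$\mathbb E\exp\big(hG_e-\tfrac92h^2Q\big)\le1.$$

Give $e$ the weight $w_e=\prod_{l=1}^r(2Mj_l)^{-2}$. The total weight is at most $\sum_{r\ge0}\big(\sum_{j\ge1}(2j)^{-2}\big)^r\le2$. Therefore

$$W=\sum_ew_e\exp\big(hG_e-\tfrac92h^2Q\big)$$

satisfies $\mathbb E\ln W\le\ln2$.

Let $G^*$ be the maximum of $G_e$ over scripts with at most $h$ instructions, all having $j_l\le\nu$. The empty script shows that $G^*\ge0$. Pointwise,

$$hG^*\le\ln W+\tfrac92h^2Q+2h\ln(2M\nu).$$

Since $\mathbb E\ln(2M\nu)\le\ln(4M^2)\le2h$, we obtain

$$\mathbb EG^*\le10h.\tag{24}$$

*Step 3: Following a point of $V$.* Fix the signs and a point $v\in V$. Start with $A=V$. At each time $\tau_j<T$, as long as $v$ belongs to a member of $\mathcal C(A,\theta_{\tau_j})$, replace $A$ by such a member. No replacement occurs at time $0$, and by Proposition 3.1 there are at most $h$ in total. The replacements thus form a script $e$ with $G_e\le G^*$. Lemma 3.4(ii) gives

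$$|\langle\theta_{\tau_j},\Phi(v)-c_{A_j^e}\rangle|\le2\theta^*\qquad(0\le j<\nu).\tag{25}$$

We have

$$\langle\theta_T,\Phi(v)\rangle-G_e=\sum_{j=0}^{\nu-1}\langle\theta_{\tau_{j+1}}-\theta_{\tau_j},\Phi(v)-c_{A_j^e}\rangle.$$

Split this sum into at most $h+1$ intervals on which the flat is constant. Consider one interval $a\le j\le b$, with flat $A$, and put $u=\Phi(v)-c_A$ and $t=\tau_{b+1}$. Lemmas 3.3(i) and 3.4 give $|u|\le2\sqrt M$ and $\|u\|\le4$. By (25) and the definition of $\tau_{b+1}$, the interval contributes

$$\langle\theta_{\tau_b},u\rangle-\langle\theta_{\tau_a},u\rangle+\langle\theta_{t-1}-\theta_{\tau_b},u\rangle+\sigma_t\langle\eta_t,u\rangle\le4\theta^*+2+4\eta^*.$$

Hence

$$\max_{v\in V}\langle\theta_T,\Phi(v)\rangle\le G^*+(h+1)(4\theta^*+2+4\eta^*).$$

The right side is nonnegative. By (23) and (24), its expectation is at most $10h+14(h+1)\le38h$. The same argument applies to $-\theta$, and (21) yields $\mathbb E\|\theta_T\|_*\le1+76h\le80h$. ■

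## 4 The price of joint convexity

We begin with the upper bounds. A combination of the entropy and the energy suffices.

**Proposition 4.1** *There is a universal constant $C$ such that (7) holds for every norm on $\mathbb R^J$. The bound on $R_{\rm jc}(B)$ is achieved with an admissible kernel and $K=U$.*

*Proof.* The quantities involved are invariant under linear changes of variables, so we may assume that $B_2$ is the ellipsoid of largest volume in $B$. Take $u_i$ and $c_i$ from Fact 2.5(iii), and independent standard normal variables $\gamma_i$. Then $G=\sum_i\sqrt{c_i}\gamma_iu_i$ is a standard Gaussian vector. Applying Lemma 2.3 conditionally on $(|\gamma_i|)_i$ gives

$$\mathbb E\|G\|_*\le\sqrt{2JR(B)}.$$

Put $t=(JR(B))^{1/4}$ and note that $t^4\ge1/2$. By Fact 2.5(ii), there are $z_1,\dots,z_s\in B$ with $B\subset\bigcup_i(z_i+tB_2)$ and $\ln s=O(t^2)$. Repeating a point if necessary, we assume that $s\ge2$.

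Identify the simplex of probability vectors $p=(p_1,\dots,p_s)$ with a subset of $\mathbb R^{s-1}$. On its product with $Z$, define

$$f(p,w)=2\sum_ip_i\ln p_i+|w|^2,\qquad L(p,w)=\sum_ip_iz_i+w,\tag{26}$$

and let $f=+\infty$ elsewhere. The Bregman distance is

$$D\big((p,w),(p',w')\big)=2\sum_ip_i\ln(p_i/p_i')+|w-w'|^2,$$

and $f$ is admissible. By Pinsker's inequality, this distance is at least $(\sum_i|p_i-p_i'|)^2+|w-w'|^2$. Since $\|z_i\|\le1$ and $\|\cdot\|\le|\cdot|$, (5) holds with $K=U$.

Let $x_0$ consist of the uniform vector and $w=0$. Given $z\in B$, choose $i$ with $|z-z_i|\le t$. Let $p$ tend to the $i$th vertex from the interior, and put $w=z-\sum_lp_lz_l$. This shows that the radius satisfies

$$\rho\le2\ln s+t^2=O\big(\sqrt{JR(B)}\big).$$

Now run (3) with the kernel $f/\varepsilon$. If $a=\|Lx_n-Ly_{n-1}\|$, then

$$\Lambda(x_n,y_{n-1})\ge(\varphi+\psi)(Lx_n)-a+\frac{a^2}{2\varepsilon}\ge(\varphi+\psi)(Lx_n)-\frac\varepsilon2.$$

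Choose $x\in U$ such that $Lx$ minimizes $\varphi+\psi$ and the distance associated with (26) satisfies $D(x,x_0)\le\rho+1$. Inequality (10), with $y=x$, gives

$$(\varphi+\psi)(Lx_n)-\min(\varphi+\psi)\le\frac\varepsilon2+\frac{\rho+1}{\varepsilon n}.$$

Thus $N(B,\varepsilon)\le\lceil2(\rho+1)/\varepsilon^2\rceil$. ■

**Proposition 4.2** *The ball (20) satisfies $R_{\rm jc}(B)\ge(m/2)^d/32$.*

*Proof.* Consider a lift of finite radius $\rho$ whose distance is convex on $K\times K$, and let $\rho'>\rho$. For each $v\in V$, choose $F(v)\in K$ with $LF(v)=\Phi(v)$ and $D(F(v),x_0)\le\rho'$. Then $\Delta(F)\le\rho'$ by Lemma 2.2(i).

Since $L$ commutes with conditional expectations, (5) and (22) give $D(F_{\pi_\omega},F_{\hat\pi_\omega})\ge1/32$ everywhere. Proposition 3.2 now yields $m^d/32\le2^d\rho'$. ■

A large radius does not by itself make an algorithm slow. Moreover, the definition of $N(B,\varepsilon)$ does not assume (5). The next proof derives the two estimates it needs from the behavior of the iterates.

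**Proposition 4.3** *The ball (20) satisfies $N(B,1/40)\ge(m/2)^d/80$.*

*Proof.* Let $f$, $L$, $x_0$, and $n_0$ satisfy (4) with $\varepsilon=1/40$. Denote the linear part of $L$ by $L_0$.

*Step 1: Fast convergence bounds the Jensen gap.* For $v\in V$, run (3) with $\varphi=\|\cdot-\Phi(v)\|$ and $\psi=0$, and set $F(v)=x_{n_0}\in U$. By (4),

$$\|LF(v)-\Phi(v)\|\le\varepsilon.\tag{27}$$

In this run $y_n=x_n$. Summing (9) therefore gives $f'(F(v))=f'(x_0)-L_0^*\xi_v$, where $\|\xi_v\|_*\le n_0$. For $v,v'\in V$,

$$\begin{aligned}D(F(v),F(v'))&\le\langle f'(F(v))-f'(F(v')),F(v)-F(v')\rangle\\&\le2n_0\|LF(v)-LF(v')\|\le4(1+\varepsilon)n_0.\end{aligned}$$

Lemma 2.2(i) implies that

$$\Delta(F)\le5n_0.\tag{28}$$

*Step 2: Accuracy bounds the distance from below.* Fix $v\in V$ and $\omega\in\Omega$, and put

$$x=F_{\pi_\omega}(v),\quad y=F_{\hat\pi_\omega}(v),\quad z'=\Phi_{\pi_\omega}(v),\quad z=\Phi_{\hat\pi_\omega}(v).$$

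By (27), $\|Lx-z'\|\le\varepsilon$ and $\|Ly-z\|\le\varepsilon$. Run (3) anew, this time with $\varphi=\frac12\|\cdot-z'\|$ and $\psi=\|\cdot-z\|$. The triangle inequality gives

$$\varphi+\psi\ge(\varphi+\psi)(z)+\tfrac12\|\cdot-z\|.$$

Since $z\in B$, this pair belongs to $\mathcal P(B)$, and (4) implies that $\|Lx_n-z\|\le2\varepsilon$ for $n\ge n_0$. Using (22) and then (10), we obtain for all large $n$

$$\frac18-\varepsilon\le\varphi(Lx_n)\le\Lambda(x_n,y_{n-1})\le\frac{3\varepsilon}2+D(x,y)+\frac{D(x,x_0)}n.$$

Letting $n\to+\infty$ gives $D(x,y)\ge1/16$.

This holds for all $v$ and $\omega$. Proposition 3.2, with $K=U$, and (28) yield $m^d/16\le5\cdot2^dn_0$. ■

It remains to choose the parameters.

**Theorem 4.4**

(i) *There is a universal constant $C$ such that, for every norm on $\mathbb R^J$ and every $\varepsilon\in\left]0,1\right]$,*

$$R_{\rm jc}(B)\le C\sqrt{JR(B)}\quad\text{and}\quad N(B,\varepsilon)\le C\varepsilon^{-2}\sqrt{JR(B)}.$$

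(ii) *For every sufficiently large $J$, there is a norm on $\mathbb R^J$ such that*

$$R(B)\le\ln^4J,\qquad R_{\rm jc}(B)\ge J^{\frac12-\frac1{\ln\ln J}},\qquad N(B,1/40)\ge J^{\frac12-\frac1{\ln\ln J}}.$$

*Proof.* (i): This is Proposition 4.1.

(ii): Let $m=\lfloor\ln J\rfloor$, let $d$ be the largest integer satisfying (19), and take the ball (20). For large $J$ we have $1\le d\le\ln J/(2\ln m)$. Proposition 3.5 gives

$$R(B)\le12800m^2d^2\le\frac{3200\ln^4J}{\ln^2m}\le\ln^4J.$$

By maximality of $d$, we have $(2m^2)^d>J/(280m^3(d+1))\ge J/(280\ln^4J)$. Hence

$$\Big(\frac m2\Big)^d=\frac{(2m^2)^{d/2}}{8^{d/2}}\ge\frac{J^{\frac12-\frac{\ln8}{4\ln m}}}{17\ln^2J}\ge80\,J^{\frac12-\frac1{\ln\ln J}}\tag{29}$$

for large $J$, because $(\ln8)/4<1$. Apply Propositions 4.2 and 4.3. ■

**Corollary 4.5** *As $J\to+\infty$, the supremum of $R_{\rm jc}(B)/R(B)$ over all norms on $\mathbb R^J$ is $J^{1/2+o(1)}$. The same holds for $N(B,1/40)/R(B)$.*

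*Proof.* Combine Theorem 4.4 with $R(B)\ge1/2$. ■

## 5 Consequences and connections with previous works

### 5.1 Consequences

The first bound in (7) is also nearly attained when $R(B)$ is large.

**Proposition 5.1** *Let $B\subset\mathbb R^J$ be the ball constructed for Theorem 4.4(ii), and let $r\ge1$ be an integer. The Cartesian power $B^r\subset\mathbb R^{rJ}$ satisfies $r/2\le R(B^r)\le r\ln^4J$ and*

$$R_{\rm jc}(B^r)\ge\frac{J^{-1/\ln\ln J}}{\ln^2J}\sqrt{rJ\,R(B^r)}.$$

*Proof.* Taking products of lifts gives $R(B^r)\le rR(B)$. Lemma 2.3, applied to $r$ unit functionals supported on different factors, gives $R(B^r)\ge r/2$.

Consider a lift of $B^r$ of radius less than $\rho'$ whose distance is convex on $K\times K$. As in Proposition 4.2, choose $F\colon V^r\to K$ with

$$LF(v^1,\dots,v^r)=(\Phi(v^1),\dots,\Phi(v^r))\quad\text{and}\quad\Delta(F)\le\rho'.$$

Let $F^i=\mathbb E[F\mid v^i]$. Adding the coordinates one at a time and using (12), we find that $\Delta(F)\ge\sum_i\Delta(F^i)$. The $i$th component of $LF^i$ is $\Phi(v^i)$, so (5), (18), and (22) give $\Delta(F^i)\ge(m/2)^d/32$. By (29), $R_{\rm jc}(B^r)\ge rJ^{1/2-1/\ln\ln J}$, and the claim follows. ■

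**Remark 5.2** For the norm of Theorem 4.4(ii), use the kernel of Proposition 3.5 in mirror descent, starting at $0$. The objective $\varphi+\psi$ is $2$-Lipschitz. With step size $\gamma$, the standard estimate [3] bounds the error at the average of the first $n$ iterates by $\rho/(\gamma n)+2\gamma$, where $\rho\le\ln^4J$. Accuracy $\varepsilon$ is therefore reached on all of $\mathcal P(B)$ with $O(\varepsilon^{-2}\ln^4J)$ subgradient evaluations. This comparison concerns iteration counts only. We do not claim that the kernel can be evaluated efficiently.

**Remark 5.3** The lower bound on $R_{\rm jc}(B)$ uses neither **A2**, **A4**, nor **A5**, and it allows an arbitrary convex constraint set $K$. The lower bound on $N(B,1/40)$ concerns (3) as stated: the kernel is fixed throughout the run and does not depend on the objective, and constraints on the auxiliary variables enter through its domain. We do not know whether a polynomial separation persists among norms with $R(B)$ bounded independently of $J$.

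### 5.2 Connections with previous works

**Remark 5.4**

(i) Bauschke and Borwein [1] characterized joint convexity for smooth kernels by concavity of the inverse Hessian. Pitrik and Virosztek [12] treated trace functions of matrices. These results decide whether a given kernel satisfies **A3**. Theorem 4.4 bounds what all such kernels can achieve for a given norm.

(ii) The universality of mirror descent is due to Srebro, Sridharan, and Tewari [13], building on Pisier's renorming theorem [11]. Gatmiry, Schneider, and Jegelka [7] removed the remaining logarithmic loss in the regret bound. Corollary 4.5 shows that the optimal radius behind these results cannot be attained with jointly convex distances, even after a lift.

(iii) Lemma 2.2(iii) is the known mechanism behind the tensorization of $\Phi$-entropies; see Latała and Oleszkiewicz [8] and Chafaï [6]. Amplifying a gap certified by such inequalities through a lexicographic product, as in (17), is an idea of Blasiak, Kleinberg, and Lubetzky [5] from index coding. With the maps (15), each level multiplies the lower bound by $m/2$ and adds only $m-1$ to the length of chains.

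(iv) The scripts in Proposition 3.5 are modeled on the experts of Ben-David, Pál, and Shalev-Shwartz [4], which are indexed by a few correction times. The estimate of $\mathbb E\|G\|_*$ through John's decomposition and a type inequality, used in Proposition 4.1, is standard in the local theory of Banach spaces [14].
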